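# How Equal Can the Evidence Be in Top-m Arm Identification?

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal plan for finding the best of $k$ arms gathers equal evidence against every rival. Klein's thesis asserts the same for top-$m$ identification, over all pairs of an optimal and a suboptimal arm. Exact equality fails, and we determine how much of it survives.

We assume distinct means in a common one-parameter exponential family and $2\le m\le k-2$. The *imbalance* of an allocation is its largest pairwise evidence divided by its smallest. For every $m$ and $k$ we find the exact supremum of the imbalance of the optimal allocation, both for Gaussian arms with a common variance and over all families. For $k=2m$ these suprema are asymptotic to $(3-2\sqrt2)\sqrt m$ and $(3-2\sqrt2)m$.

Some allocation always has imbalance at most 2, and no smaller constant is possible. For Gaussian arms, limiting the imbalance to $\rho\ge2$ costs exactly the fraction $(3-2\sqrt2)/\rho$ of the optimal exponent, in the worst case over $k$, $m$ and the means. Over all families, the worst-case cost lies between $1/3$ and $1/2$ for every finite $\rho\ge2$.

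## Chapter 1: Introduction

When observations are expensive, it seems wasteful to become much surer of one comparison than of another. For identifying a single best arm this intuition is correct: the allocation under which the posterior converges fastest rules out all other arms at the same exponential rate [7].

Klein [6] builds his treatment of top-$m$ identification on this principle. His Proposition 3.8 states that the optimal allocation, constrained to spend half of its effort on the top $m$ arms, gathers the same evidence on all $m(k-m)$ pairs of an optimal and a suboptimal arm. Later work arrived at a weaker condition, namely that every arm belongs to *some* pair of minimal evidence [8, 9]. That condition does not bound the remaining pairs. We therefore ask:

- How unequal can the evidence be under the optimal allocation?
- How nearly equal can it be made, and at what cost in the rate of convergence?

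Our first contribution answers the first question exactly. For Gaussian arms with a common variance and $m\le k/2$, the worst ratio of largest to smallest evidence has order $\sqrt m$. For fixed $m$ it tends to $1+\sqrt{m-1}$ as $k\to\infty$. Over all exponential families it has order $\sqrt{m(k-m)}$, with or without Klein's constraint. In both cases we give the exact value for every $m$ and $k$. Equal evidence thus fails even up to a constant factor.

Our second contribution concerns allocations that are required to keep this ratio below $\rho$. They exist on all instances if and only if $\rho\ge2$. For Gaussian arms, a simple cap on the optimal allocation retains the fraction $1-(3-2\sqrt2)/\rho$ of the optimal exponent, and no larger fraction can be guaranteed. At $\rho=2$ this is about $91.4\%$. For general families, in contrast, no finite $\rho$ guarantees more than two thirds.

Throughout, the arms have distinct means in one known one-parameter exponential family, and $2\le m\le k-2$.

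Chapter 2 fixes notation and reviews earlier work. Chapter 3 treats the optimal allocation and Chapter 4 the capped allocations. Both give their statements first and their proofs at the end. Chapter 5 concludes.

## Chapter 2: Background

### 2.1 Notation

We parameterize the family by the mean $t$ of its sufficient statistic. Let $V(t)>0$ be the variance and $\lambda(t)$ the natural parameter. Define the measure $\nu(dt)=dt/V(t)=d\lambda(t)$ on the interval of means. The Kullback–Leibler divergence is
$$d(\theta\|x)=\int_\theta^x(t-\theta)\,\nu(dt).$$

An *instance* consists of a family and distinct means $\theta_1,\dots,\theta_k$. Let $S^*$ be the set of the top $m$ arms and put $r=k-m$. As in [6], $j$ denotes an arm in $S^*$, $i$ an arm outside it, and $l$ any arm. Write $\Delta_{j,i}=\theta_j-\theta_i$.

*Weights* are vectors $\psi\in[0,\infty)^k$. We write $\psi_S=\sum_{l\in S}\psi_l$ and call $\psi$ an *allocation* if its total is one. The *evidence* on a pair is
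$$C_{j,i}(\psi)=\min_x\{\psi_jd(\theta_j\|x)+\psi_id(\theta_i\|x)\}.$$
The *exponent* and, for positive weights, the *imbalance* are
$$\Gamma(\psi)=\min_{j,i}C_{j,i}(\psi),\qquad R(\psi)=\frac{\max_{j,i}C_{j,i}(\psi)}{\Gamma(\psi)}.$$
A pair is *tight* if $C_{j,i}=\Gamma$.

An *optimal allocation* $\psi^*$ maximizes $\Gamma$, with value $\Gamma^*$. For $\beta\in(0,1)$, a *constrained optimal allocation* $\psi^{\beta*}$ maximizes $\Gamma$ subject to $\psi_{S^*}=\beta$. Evidence is homogeneous in $\psi$, so we often rescale to $\Gamma(\psi)=1$. The exponent of the corresponding allocation is then the reciprocal of the total weight.

We will use a geometric form of the evidence. Put
$$L_j(t)=\psi_j(\theta_j-t)_+,\qquad L_i(t)=\psi_i(t-\theta_i)_+,$$
$$f_j(x)=\int_x^\infty L_j\,d\nu,\qquad f_i(x)=\int_{-\infty}^xL_i\,d\nu.$$
For $x\in[\theta_i,\theta_j]$ and $l\in\{j,i\}$ we have $f_l(x)=\psi_ld(\theta_l\|x)$. The derivative of $f_j+f_i$ is $(L_i-L_j)/V$. Hence
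$$C_{j,i}=\min_x\{f_j(x)+f_i(x)\}=\int\min(L_j,L_i)\,d\nu.\tag{2.1}$$
For positive weights the minimum is attained at the *meeting point*
$$x_{j,i}=\frac{\psi_j\theta_j+\psi_i\theta_i}{\psi_j+\psi_i}.$$

"Gaussian" always means Gaussian with a common known variance. Its value affects none of our ratios, so we take it to be $1/2$. With $u_l=1/\psi_l$,
$$d(\theta\|x)=(\theta-x)^2,\qquad C_{j,i}=\frac{\Delta_{j,i}^2}{u_j+u_i}.\tag{2.2}$$

### 2.2 Evidence and the posterior

Suppose that the natural parameters range over a bounded open cube containing the truth, that the means are bounded there, and that the prior density is bounded above and away from zero. Let $\Pi_n$ be the posterior of an arbitrary adaptive rule and $\bar\psi_n$ its average allocation. Russo [7, Proposition 5] shows that for each nonempty open set $\tilde\Theta$ of parameters, almost surely,
$$-\frac1n\log\Pi_n(\tilde\Theta)-\inf_{\vartheta\in\tilde\Theta}\sum_l\bar\psi_{n,l}\,d(\theta_l\|\vartheta_l)\to0.$$

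Thus $C_{j,i}(\bar\psi_n)$ is the rate at which the posterior rules out that $i$ beats $j$, and $\Gamma(\bar\psi_n)$ is the rate at which it identifies $S^*$. Under these assumptions, our bounds on fixed allocations apply to adaptive rules through the limit points of $\bar\psi_n$.

### 2.3 Best arm identification

For $m=1$, optimal allocations have $R=1$. This balance condition appears in Glynn and Juneja [3], Garivier and Kaufmann [2] and Russo [7]. For Gaussian arms, the squared weight of the best arm also equals the sum of the other squared weights [3]. Our Gaussian examples interlock two such best arm problems.

### 2.4 Top-m arm identification

Klein [6, Proposition 3.8] asserts that $R(\psi^{\frac12*})=1$. His argument takes effort from the two arms of a pair with surplus evidence. However, each of those arms also lies in a tight pair, whose evidence can then fall.

Valid optimality conditions were given by Zhang, Peng, Zhang and Zhou [9] and by You, Qin, Wang and Yang [8]. They show that the set of tight pairs depends on the instance, so the failure of exact equality is not new. Lemma 3.4 is the multiplier condition of [8], with the side constraint added. We know of no earlier bounds on the size of the imbalance or on the cost of limiting it.

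Another line of work compares every arm with a single threshold $c$ separating $S^*$ from the rest. Examples are the allocation of Chen, He, Fu and Lee [1] and the analysis of KL-LUCB [5]. Goldberger and Rudi [4] obtain half of the optimal exponent with a rule built on the threshold minimizing $\sum_l1/d(\theta_l\|c)$. Our cap borrows the threshold idea, and we do not claim the guarantee $1/2$ as new.

## Chapter 3: The Imbalance of the Optimal Top-m Allocation

### 3.1 Characterization statements

We begin with a limit that applies to every allocation.

**Proposition 3.1** *For every family, all $m,r\ge2$ and every $\delta>0$, there is an instance on which every positive allocation has $R>2-\delta$.*

Optimal allocations can be far less balanced. Define
$$A=\sqrt{m-1},\qquad B=\sqrt{r-1},\qquad D=AB,$$
and, for $z\ge1$,
$$\Phi(z)=\big(\sqrt{2z+2}-\sqrt z\big)^2=1+\big(\sqrt{2z}-\sqrt{z+1}\big)^2.$$
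This function is increasing, with $\Phi(8)=2$ and $\Phi(z)\sim(3-2\sqrt2)z$.

**Theorem 3.2** *Fix $m,r\ge2$. The supremum of $R(\psi^*)$ over all families and means is*
$$\max\{2,\Phi(D)\}.$$
*For each fixed $\beta\in(0,1)$, the supremum of $R(\psi^{\beta*})$ is the same.*

For Gaussian arms, define
$$\Psi=\max_{\substack{p,q\ge0\\p^2+q^2=1}}\Big(p\sqrt{A+1}+q\sqrt{B+1}-\sqrt{Ap^2+Bq^2}\Big)^2.\tag{3.1}$$
This is the squared distance from the point $(\sqrt{A+1},\sqrt{B+1})$ to the ellipse $X^2/A+Y^2/B=1$.

**Theorem 3.3** *Fix $m,r\ge2$ and consider Gaussian instances.*

1. *The supremum of $R(\psi^*)$ is $\max\{2,\Psi\}$.*
2. *If $m\le r$, this supremum lies between $(3-2\sqrt2)\sqrt{m-1}$ and $1+\sqrt{m-1}$. For fixed $m$ it tends to the latter as $r\to\infty$.*
3. *For every $\beta$, $R(\psi^{\beta*})\le\max\{2,\Phi(\sqrt D)\}$. If $m=r$, this is the exact supremum of both $R(\psi^*)$ and $R(\psi^{\frac12*})$.*

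*The lower bounds on these suprema also hold in every other fixed family, including the Bernoulli family.*

The upper bounds reduce the problem to four arms, by means of two lemmas.

**Lemma 3.4** *Let $\psi$ be optimal, with or without the constraint. Then $\psi>0$, and there are multipliers $\mu_{j,i}\ge0$, supported on tight pairs, and numbers $\pi_+,\pi_->0$ such that*
$$\sum_i\mu_{j,i}d(\theta_j\|x_{j,i})=\pi_+\ \text{ for all }j,\qquad\sum_j\mu_{j,i}d(\theta_i\|x_{j,i})=\pi_-\ \text{ for all }i.$$
*Without the constraint, $\pi_+=\pi_-$.*

**Lemma 3.5** *Rescale such a $\psi$ to $\Gamma(\psi)=1$, and put $\omega=\pi_+/\pi_-$. If $C_{j,i}\ge2$, then there are tight pairs $(j',i)$ and $(j,i')$, with respective meeting points $x<y$, such that*
$$\theta_{j'}>\theta_j,\qquad\theta_{i'}<\theta_i,\qquad\psi_{j'}\le\psi_j,\qquad\psi_{i'}\le\psi_i,$$
$$\frac{d(\theta_{j'}\|x)}{d(\theta_i\|x)}\le(m-1)\,\omega,\qquad\frac{d(\theta_{i'}\|y)}{d(\theta_j\|y)}\le\frac{r-1}{\omega}.\tag{3.2}$$

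### 3.2 An exemplary optimal allocation

Take Gaussian arms with $m=r=2402$. Place one arm at each of $\pm3$ and $2401$ arms at each of $\pm7$. The ties only simplify the arithmetic and can be removed by Lemma A.2.

As the proof of Theorem 3.3 shows, the optimal allocation gives $1/100$ to each inner arm and $1/4900$ to each outer arm. It spends half of its effort on $S^*$, so it is also Klein's constrained optimum.

| Means of the pair | Gap | Evidence |
|---|---|---|
| $7,\,-7$ | 14 | $1/50$ |
| $7,\,-3$ or $3,\,-7$ | 10 | $1/50$ |
| $3,\,-3$ | 6 | $9/50$ |

The closest pair receives nine times the evidence of any other. Each inner arm is measured heavily because it is the reference for many arms on the opposite side. Their comparison with each other is a by-product.

### 3.3 Proofs

**Proof (Proposition 3.1)** Take a Gaussian instance with means $1,\varepsilon$ in $S^*$ and means $-\varepsilon,-1$ outside it. Index these four arms by their means and rescale to $\Gamma=1$. By (2.2),
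$$\frac4R\le u_1+u_{-1}\le(u_1+u_{-\varepsilon})+(u_\varepsilon+u_{-1})\le2(1+\varepsilon)^2.$$
Let $\varepsilon\to0$. Lemma A.2 transfers the conclusion to any family. □

**Proof (Lemma 3.4)** The exponent is positive exactly when $\psi>0$. There each $C_{j,i}$ is continuously differentiable, with partial derivatives $d(\theta_j\|x_{j,i})$ and $d(\theta_i\|x_{j,i})$.

At a maximum of $\Gamma$, some convex combination of the gradients of the tight pairs is orthogonal to all feasible directions. This combination is therefore constant on $S^*$ and constant on its complement. Without the constraint the two constants agree. Both are positive because some multiplier is positive. □

**Proof (Lemma 3.5)** The pair $(j,i)$ is not tight, so the sum for arm $i$ in Lemma 3.4 has at most $m-1$ nonzero terms. Choose $j'\ne j$ with
$$\mu_{j',i}\,d(\theta_i\|x)\ge\frac{\pi_-}{m-1},\qquad x=x_{j',i}.$$
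Since $\mu_{j',i}d(\theta_{j'}\|x)\le\pi_+$, the first inequality in (3.2) follows. Choose $i'$ and $y=x_{j,i'}$ symmetrically.

If $y\le x$, then $C_{j,i}\le f_j(x)+f_i(x)\le f_j(y)+f_i(x)<2$. Hence $x<y$.

Tightness of the two pairs and (2.1) give
$$f_{j'}(x)\le f_j(x),\qquad f_j(y)\le f_{j'}(y).\tag{3.3}$$
Suppose that $\theta_{j'}<\theta_j$. Then $L_{j'}/L_j$ is nonincreasing below $\theta_j$ and vanishes near $\theta_j$. The second inequality in (3.3) therefore forces $L_{j'}(y)>L_j(y)$, and so $L_{j'}>L_j$ on $[x,y]$. It follows that
$$f_{j'}(x)-f_j(x)>f_{j'}(y)-f_j(y)\ge0,$$
contradicting the first inequality.

Thus $\theta_{j'}>\theta_j$. If also $\psi_{j'}>\psi_j$, then $C_{j',i}\ge C_{j,i}\ge2$, contradicting tightness. The claims about $i'$ are symmetric. □

**Proof (Theorem 3.2)**

*Upper bound.* Rescale to $\Gamma=1$ and apply Lemma 3.5 to a pair with $C_{j,i}\ge2$. Put $h=f_i(x)$ and $h'=f_j(y)$, so that $f_{j'}(x)=1-h$ and $f_{i'}(y)=1-h'$. Multiplying the inequalities (3.2) eliminates $\omega$:
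$$K^2:=\frac{\psi_j\psi_i}{\psi_{j'}\psi_{i'}}\le D^2\frac{hh'}{(1-h)(1-h')}.\tag{3.4}$$

Let $M=\int_x^y\max(L_{j'},L_{i'})\,d\nu>0$. The outer pair satisfies
$$\begin{aligned}1\le C_{j',i'}&\le f_{i'}(x)+\int_x^y\min(L_{j'},L_{i'})\,d\nu+f_{j'}(y)\\&=f_{i'}(y)+f_{j'}(x)-M=2-h-h'-M.\end{aligned}$$
With $g=(h+h')/2$, this gives $M\le1-2g$ and $g<1/2$. Since $(1-h)(1-h')=1-2g+hh'$ and $hh'\le g^2$, (3.4) gives $K\le Dg/(1-g)$.

The order of the four means implies
$$\min(L_j,L_i)\le\sqrt{L_jL_i}\le K\sqrt{L_{j'}L_{i'}}\le K\max(L_{j'},L_{i'}).$$
Splitting the integral (2.1) at $x$ and $y$, we obtain
$$C_{j,i}\le h+h'+KM\le2g+D\,\frac{g(1-2g)}{1-g}.\tag{3.5}$$
With $s=1-g$, the right side equals
$$2+3D-2(D+1)s-\frac Ds\le2+3D-2\sqrt{2D(D+1)}=\Phi(D).$$
If $D>1$, equality holds at $g^*=1-\sqrt{D/(2D+2)}\in(0,1/2)$.

*Lower bound.* By Proposition 3.1 we may assume $\Phi(D)>2$. We construct an example in which $\nu$ has three atoms and then apply Lemma A.1.

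Take $g=g^*$. Since $\Phi(D)>1$, (3.5) shows that $Dg/(1-g)>1$. Fix $1<K<Dg/(1-g)$. Choose $\varepsilon\in(0,1)$ so small that
$$\tau:=K_\varepsilon\frac{1-g}g<D,\qquad\text{where }K_\varepsilon=\frac{K-\varepsilon}{1-\varepsilon}.$$
For $P,Q>0$, to be chosen later, let
$$\nu=\frac g\varepsilon\,\delta_{-Q}+(1-2g)\,\delta_0+\frac g\varepsilon\,\delta_P.$$

Distinguish one arm $j_0$ in $S^*$ and one arm $i_0$ outside it. We specify the means and reference weights $\psi^0$ through the functions
$$L_{j_0}=\big(K-(K-\varepsilon)t/P\big)_+,\qquad L_j=\big(1-(1-\varepsilon)t/P\big)_+\quad(j\ne j_0),$$
$$L_{i_0}=\big(K+(K-\varepsilon)t/Q\big)_+,\qquad L_i=\big(1+(1-\varepsilon)t/Q\big)_+\quad(i\ne i_0).$$
By the integral in (2.1), all pairs have evidence 1, except that
$$C_{j_0,i_0}=2g+(1-2g)K.\tag{3.6}$$

Consider any weights $\psi_l=s_l\psi^0_l$ with $\Gamma(\psi)\ge1$. Put $a=\min_{j\ne j_0}s_j$ and $b=\min_{i\ne i_0}s_i$. Bounding the integrand at each atom gives
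$$gs_{i_0}+(1-g)a\ge1,\qquad gs_{j_0}+(1-g)b\ge1,$$
$$g(a+b)+(1-2g)\min(a,b)\ge1.$$
The last inequality implies $a+b\ge2$, with equality only if $a=b=1$.

Define
$$\begin{aligned}W(\psi)&=\frac{(r-1+\tau)P\,\psi_{S^*}+(m-1+\tau)Q\,\psi_{[k]\setminus S^*}}{1-\varepsilon}\\&=(r-1+\tau)\Big(K_\varepsilon s_{j_0}+\sum_{j\ne j_0}s_j\Big)+(m-1+\tau)\Big(K_\varepsilon s_{i_0}+\sum_{i\ne i_0}s_i\Big).\end{aligned}$$
The first two inequalities yield
$$\begin{aligned}W(\psi)-W(\psi^0)&\ge(r-1+\tau)\big[(m-1)(a-1)-\tau(b-1)\big]\\&\quad+(m-1+\tau)\big[(r-1)(b-1)-\tau(a-1)\big]\\&=(D^2-\tau^2)(a+b-2)\ge0.\end{aligned}$$
Equality throughout forces every $s_l=1$. Thus $\psi^0$ is the unique minimizer of $W$ subject to $\Gamma\ge1$.

Without the constraint, take $P=1/(r-1+\tau)$ and $Q=1/(m-1+\tau)$. Then $W$ is proportional to the total weight. With the constraint, choose $P/Q$ so that $S^*$ has share $\beta$ under $\psi^0$, and note that $W$ depends only on the totals of the two sides. In either case, the normalization of $\psi^0$ is the unique optimum.

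By Lemma A.1, the imbalance (3.6) is a limit of imbalances of optimal allocations of actual instances. Letting $K\uparrow Dg/(1-g)$ gives $\Phi(D)$. □

**Proof (Theorem 3.3)**

*Upper bounds.* Rescale to $\Gamma=1$ and apply Lemma 3.5 to a pair with $C_{j,i}\ge2$. Write $a=u_{j'}$ and $b=u_{i'}$. For Gaussian arms, the two ratios in (3.2) are $(a/u_i)^2$ and $(b/u_j)^2$. Hence
$$u_j\le a\le A\sqrt\omega\,u_i,\qquad u_i\le b\le Bu_j/\sqrt\omega.\tag{3.7}$$
Put $X=\sqrt{a+u_i}$, $Y=\sqrt{u_j+b}$ and $F=\sqrt{a+b}$. The two tight pairs and $C_{j',i'}\ge1$ give
$$\Delta_{j,i}=\Delta_{j',i}+\Delta_{j,i'}-\Delta_{j',i'}\le X+Y-F.\tag{3.8}$$

Without the constraint, $\omega=1$. The right side of (3.8) is nondecreasing in $a$ and $b$ on the region $a\ge u_j$, $b\ge u_i$. We may therefore replace $a$ by $Au_i$ and $b$ by $Bu_j$. Squaring and dividing by $u_j+u_i$ gives $C_{j,i}\le\Psi$. Also, $\Delta_{j,i}\le\Delta_{j',i}=X$ gives $C_{j,i}\le A+1$.

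For general $\omega$, put $w=\sqrt{u_ju_i}$ and $z=\sqrt{ab}/w$. By (3.7), $1\le z\le\sqrt D$. Expanding the square,
$$(X+Y-F)^2=u_j+u_i+\frac{2(a-u_j)(b-u_i)}{(F+X)(F+Y)}.$$
The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$(a-u_j)(b-u_i)\le(z-1)^2w^2,\qquad u_j+u_i\ge2w,$$
$$(F+X)(F+Y)\ge\big(F+\sqrt{XY}\big)^2\ge w\big(\sqrt{2z}+\sqrt{z+1}\big)^2.$$
Therefore
$$C_{j,i}\le1+\frac{(z-1)^2}{(\sqrt{2z}+\sqrt{z+1})^2}=\Phi(z)\le\Phi(\sqrt D).$$

*Lower bounds.* By Proposition 3.1 we may assume $\Psi>2$. Let $(p,q)$ attain (3.1). Both coordinates are positive, since the values at the endpoints are below 1.

Take one arm $j_0$ and $m-1$ copies of an arm $j'$ in $S^*$. Take one arm $i_0$ and $r-1$ copies of an arm $i'$ outside it. Set
$$u_{i_0}=p^2,\qquad u_{j_0}=q^2,\qquad u_{j'}=Ap^2,\qquad u_{i'}=Bq^2.$$
With $X=p\sqrt{A+1}$, $Y=q\sqrt{B+1}$ and $F=\sqrt{Ap^2+Bq^2}$, choose the means
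$$\theta_{i_0}=0,\qquad\theta_{j'}=X,\qquad\theta_{i'}=X-F,\qquad\theta_{j_0}=X+Y-F.$$
The four kinds of gap are $X$, $Y$, $F$ and $\sqrt\Psi$, all positive. Every pair has evidence 1, except that $C_{j_0,i_0}=\Psi$.

To check optimality, minimize the strictly convex function $\sum_l1/u_l$ subject to $u_j+u_i\le\Delta_{j,i}^2$. Put the multiplier $u_{j'}^{-2}$ on each pair $(j',i_0)$ and $u_{i'}^{-2}$ on each pair $(j_0,i')$. The Karush–Kuhn–Tucker conditions hold because
$$u_{i_0}^{-2}=(m-1)u_{j'}^{-2},\qquad u_{j_0}^{-2}=(r-1)u_{i'}^{-2}.$$
Our weights thus normalize to the unique optimum. Lemma A.2 removes the ties and transfers the example to any family.

If $m=r$, then (3.1) is maximized at $p=q$, and $\Psi=\Phi(A)=\Phi(\sqrt D)$. The optimum gives half of its weight to $S^*$, so it is also the unique constrained optimum for $\beta=1/2$. This proves parts 1 and 3.

For part 2, let $A\le B$ and take $p=q$ in (3.1). The resulting expression is nondecreasing in $B$, so
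$$\Psi\ge\tfrac12\big(\sqrt{A+1}+\sqrt{B+1}-\sqrt{A+B}\big)^2\ge\Phi(A)\ge(3-2\sqrt2)A.$$
Finally, taking $q=B^{-1/4}$ gives $\liminf_{B\to\infty}\Psi\ge A+1$, which matches the upper bound. □

## Chapter 4: Capped Allocations

We now impose a limit on the imbalance. Define
$$\Gamma_\rho=\max\Big\{\Gamma(\psi):\ \psi\text{ is an allocation and }\max_{j,i}C_{j,i}(\psi)\le\rho\,\Gamma(\psi)\Big\}.$$
For every $\rho<2$, Proposition 3.1 provides instances with $\Gamma_\rho=0$. We therefore consider $\rho\ge2$. Throughout this chapter,
$$\chi=3-2\sqrt2\approx0.172.$$

### 4.1 Algorithm

The procedure chooses a threshold and limits how strongly any single arm is separated from it.

**Algorithm 1** Given the means, positive weights $\psi$ and a cap $\kappa\ge1/2$:

1. Rescale $\psi$ so that $\Gamma(\psi)=1$.
2. Find $c\in(\max_i\theta_i,\ \min_j\theta_j)$ with $\min_if_i(c)=1/2$.
3. Set $\psi^\kappa_l=\min\{\psi_l,\ \kappa/d(\theta_l\|c)\}$ for every arm.
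4. Return the normalization of $\psi^\kappa$.

### 4.2 Analysis

Let $v$ be the ratio of the largest to the smallest value of $V$ on $[\min_l\theta_l,\max_l\theta_l]$.

**Lemma 4.1** *The threshold in step 2 exists. Before normalization, all $\psi^\kappa_ld(\theta_l\|c)$ lie in $[1/2,\kappa]$, all $C_{j,i}(\psi^\kappa)$ are at most $2\kappa$, and*
$$\Gamma(\psi^\kappa)\ge\max\Big\{\frac12,\ 1-\frac{v^3}\kappa\Big\}.$$
*For Gaussian arms, moreover,*
$$\Gamma(\psi^\kappa)\ge\min\Big\{\kappa,\ \frac{2\kappa}{2\kappa+\chi}\Big\}.$$

For Gaussian arms, this procedure has the best possible worst-case guarantee.

**Theorem 4.2** *Let $2\le\rho<\infty$. The infima below range over all $m,r\ge2$ and all means.*

1. *For Gaussian arms,*
$$\inf\frac{\Gamma_\rho}{\Gamma^*}=1-\frac{3-2\sqrt2}{\rho}.$$
*In any other fixed family, the infimum is at most this value.*
2. *Every instance satisfies $\Gamma_\rho/\Gamma^*\ge\max\{1/2,\ 1-4v^3/\rho\}$.*
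3. *The infimum of $\Gamma_\rho/\Gamma^*$ over all families is at most $2/3$.*

The same construction determines what threshold-based designs can achieve. For $\Lambda\ge1$, call $\psi$ a *$\Lambda$-threshold allocation* if some $c$ strictly separating $S^*$ from the other arms satisfies
$$\max_l\psi_ld(\theta_l\|c)\le\Lambda\min_l\psi_ld(\theta_l\|c).$$
The case $\Lambda=1$ is the rule $\psi_l\propto1/d(\theta_l\|c)$. A larger $\Lambda$ permits a bounded correction for each arm.

**Corollary 4.3** *Over Gaussian instances, the infimum of the fraction of $\Gamma^*$ attainable by $\Lambda$-threshold allocations is exactly*
$$\min\Big\{\frac\Lambda2,\ \frac\Lambda{\Lambda+\chi}\Big\}.$$
*Over all families it is at most $2/3$, for every finite $\Lambda$.*

For Gaussian arms, corrections within a factor of two thus raise the guarantee from $50\%$ to more than $92\%$.

### 4.3 Proofs

**Proof (Lemma 4.1)** By (2.1), $f_j+f_i\ge1$ everywhere. In particular $f_i(\theta_j)\ge1$ and $f_j(\theta_i)\ge1$. The continuous function $\min_if_i$ is therefore 0 at $\max_i\theta_i$ and at least 1 at $\min_j\theta_j$, so $c$ exists.

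Applying $f_j+f_i\ge1$ at $c$ with a minimizing $i$ shows that $f_l(c)\ge1/2$ for every arm. After capping, these values lie in $[1/2,\kappa]$. Evaluating (2.1) at $c$ gives $C_{j,i}(\psi^\kappa)\le2\kappa$.

Fix a pair, and let $x$ be its meeting point under $\psi^\kappa$. The properties just established are symmetric in the two sides, so assume $x\ge c$. Arm $i$ alone then contributes at least $1/2$ to the evidence. If its weight was reduced, it contributes at least $\kappa$, and $\kappa\ge1-v^3/\kappa$. If neither weight was reduced, the evidence is at least 1.

It remains to treat the case where only the weight of $j$ was reduced. Then
$$C_{j,i}(\psi^\kappa)=\kappa\,\frac{d(\theta_j\|x)}{d(\theta_j\|c)}+f_i(x).\tag{4.1}$$
Put $y=(\theta_j-x)/(\theta_j-c)\in[0,1]$.

For Gaussian arms, $\sqrt{f_i}$ is affine on $[c,\theta_j]$, with endpoint values at least $1/\sqrt2$ and 1. Let $\gamma=1-1/\sqrt2$, so that $2\gamma^2=\chi$. Then
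$$C_{j,i}(\psi^\kappa)\ge\kappa y^2+(1-\gamma y)^2\ge\frac\kappa{\kappa+\gamma^2}=\frac{2\kappa}{2\kappa+\chi}.$$

In general, the ratio of divergences in (4.1) is at least $y^2/v$. Moreover,
$$f_i(x)\ge\frac{f_i(x)}{f_i(\theta_j)}=1-\frac{\int_x^{\theta_j}(t-\theta_i)\,d\nu}{\int_{\theta_i}^{\theta_j}(t-\theta_i)\,d\nu}\ge1-2v\,\frac{\theta_j-x}{\Delta_{j,i}}\ge1-2vy.$$
Hence (4.1) is at least $\kappa y^2/v+1-2vy\ge1-v^3/\kappa$. □

**Proof (Theorem 4.2)**

*Guarantees.* Apply Algorithm 1 to $\psi^*$. Capping does not increase the total weight, so the returned allocation has exponent at least $\Gamma(\psi^\kappa)\,\Gamma^*$. Its imbalance is at most $2\kappa/\Gamma(\psi^\kappa)$.

For Gaussian arms, take $\kappa=(\rho-\chi)/2$. Since $\rho\ge2$, Lemma 4.1 gives $\Gamma(\psi^\kappa)\ge2\kappa/\rho=1-\chi/\rho$. The imbalance is then at most $\rho$.

In general, $\kappa=1/2$ retains half of the exponent with imbalance at most 2. If $1-4v^3/\rho>1/2$, take $\kappa=\rho/4$ instead. This retains the fraction $1-4v^3/\rho$ with imbalance at most $\rho$, which proves part 2.

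*Sharpness in part 1.* Let $m=r$ be large and $\varepsilon=\sqrt2-1$, so that $\varepsilon^2=\chi$. The set $S^*$ consists of an inner arm at $\varepsilon$ and $m-1$ outer arms with distinct means in $[1-1/m,1]$. The other arms are their mirror images.

Take $u_l=m^{-1/2}$ on the inner arms and $u_l=2-m^{-1/2}$ on the outer arms. These weights have $\Gamma\ge1-o(1)$ and total $(1+o(1))m$. Thus $\Gamma^*\ge(1-o(1))/m$.

Now take any weights with $\Gamma=1$. Let $u_+,u_-$ be the values of $u_l$ on the two inner arms, and let $U_+,U_-$ be the largest values among the outer arms on each side. Since $(1+\varepsilon)^2=2$, we have $U_++u_-\le2$ and $U_-+u_+\le2$. Therefore
$$(U_++U_-)+(u_++u_-)\le4,\qquad\sum_l\psi_l\ge\frac{4(m-1)}{U_++U_-}.\tag{4.2}$$

If $R\le\rho$, the inner pair requires $u_++u_-\ge4\chi/\rho$. By (4.2), the total weight is then at least $(m-1)/(1-\chi/\rho)$. Hence
$$\Gamma_\rho/\Gamma^*\le(1+o(1))(1-\chi/\rho).$$
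For another family, apply this bound with $\rho$ replaced by an arbitrarily close larger number, and use Lemma A.2.

*Part 3.* Let $m=r$, $0<g<1/2$ and
$$\nu=g\,\delta_{-1}+(1-2g)\,\delta_0+g\,\delta_1.$$
Place inner arms $j_0,i_0$ at $\pm(1+\varepsilon)$ and $m-1$ outer arms at each of $\pm T$, where $T>1+\varepsilon$.

The weights $1/\varepsilon$ on the inner arms and $1/(T-1)$ on the outer arms make every $L_l$ at least 1 at every atom. Thus
$$\frac1{\Gamma^*}\le\frac{2(m-1)}{T-1}+\frac2\varepsilon.$$

Take weights with $\Gamma=1$ and $R\le\rho$. The middle atom gives $(1-2g)\min(\psi_{j_0},\psi_{i_0})\le\rho$. By symmetry assume $\psi_{i_0}\le\rho/(1-2g)$. For outer arms $j$ and $i$,
$$1\le C_{j,i_0}\le g\varepsilon\,\psi_{i_0}+(1-g)T\psi_j,\qquad1\le C_{j,i}\le\int L_i\,d\nu=T\psi_i.$$
The total weight is therefore at least
$$\frac{m-1}T\left(1+\frac{1-g\varepsilon\rho/(1-2g)}{1-g}\right).$$

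Choose $g$ near $1/2$, then $\varepsilon$ small, then $T$ large, and finally $m$ large. The resulting upper bound on $\Gamma_\rho/\Gamma^*$ is arbitrarily close to $2/3$. Lemma A.1 transfers it to actual instances. □

**Proof (Corollary 4.3)** Algorithm 1 with $\kappa=\Lambda/2$, applied to $\psi^*$, gives the Gaussian guarantee by Lemma 4.1. We show that neither term of the minimum can be improved.

First use the instance of (4.2). Take a $\Lambda$-threshold allocation, rescaled to $\Gamma=1$, and put $\ell=\min_lf_l(c)$. Then
$$U_++U_-\le\frac{2(1+c^2)}\ell,\qquad u_++u_-\ge\frac{2(\chi+c^2)}{\Lambda\ell}\ge\frac\chi\Lambda(U_++U_-).$$
By (4.2), the retained fraction is at most $(1+o(1))\Lambda/(\Lambda+\chi)$.

Next take $m=r=2$ and means $\pm1,\pm T$. The choice $u_{\pm1}=2$, $u_{\pm T}=T^2$ shows that $1/\Gamma^*\le1+2/T^2$. Any weights with $\Gamma=1$ have $u_T\le(T+1)^2$, so for $|c|<1$,
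$$f_T(c)\ge q:=\Big(\frac{T-1}{T+1}\Big)^2.$$
The threshold condition then forces a total weight of at least
$$\frac q\Lambda\Big(\frac1{(1-c)^2}+\frac1{(1+c)^2}\Big)\ge\frac{2q}\Lambda.$$
Letting $T\to\infty$ gives the bound $\Lambda/2$.

Finally, in every family,
$$\min\{f_j(c),f_i(c)\}\le C_{j,i}\le f_j(c)+f_i(c).$$
A $\Lambda$-threshold allocation therefore has $R\le2\Lambda$, and part 3 of Theorem 4.2 applies. □

## Chapter 5: Conclusion

Equal evidence does not describe the optimal top-$m$ allocation, even up to a constant factor. As an approximate design principle it holds up well for Gaussian arms. There the evidence can always be made equal within a factor of two, which is the best possible factor, while keeping more than $91\%$ of the optimal exponent. Over all exponential families, any bounded imbalance costs at least a third of the exponent in the worst case.

Some constants remain undetermined. The worst-case value of $\Gamma_\rho/\Gamma^*$ over all families is only located in $[1/2,2/3]$. We also do not know the exact worst cases for Bernoulli arms, or the exact worst-case imbalance of the Gaussian $\psi^{\frac12*}$ for general $k\ne2m$.

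## Appendix A: Useful technical statements

Some of our examples use an atomic measure $\nu$, with evidence defined by the integral in (2.1), or have ties among arms on the same side of $S^*$. We say that actual instances *approximate* such an example if their functions $C_{j,i}$ converge uniformly on the simplex to those of the example, after multiplication by one positive constant per instance.

Compactness of the simplex gives two consequences.

- If the example has a unique optimum with positive exponent, constrained or not, then the corresponding optimal allocations converge to it, and so do their imbalances.
- The condition $\max C_{j,i}\le\rho\min C_{j,i}$ passes to limit points, and the rescaled $\Gamma^*$ converges. Hence the upper limit of $\Gamma_\rho/\Gamma^*$ is at most its value in the example, provided that $\Gamma^*>0$ there.

**Lemma A.1** *Every example with $\nu=\sum_{s=1}^n\nu_s\delta_{t_s}$, where all $\nu_s>0$, is approximated by instances from finitely supported exponential families.*

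**Proof** Order the atoms as $t_1<\dots<t_n$. Let $I$ be a compact interval containing the atoms and the means in its interior. Choose $t_0$ to the left of $I$ and $t_{n+1}$ to its right. For $0\le s\le n$, put
$$\sigma_s=\nu_1+\dots+\nu_s,\qquad w_0=0,\qquad w_{s+1}=w_s+\sigma_s(t_{s+1}-t_s).$$
Let the $N$-th family give the point $t_s$ a probability proportional to $\exp(\lambda t_s-Nw_s)$.

Set $\sigma_{-1}=-\infty$ and $\sigma_{n+1}=\infty$. For $\sigma\in(\sigma_{s-1},\sigma_s)$, the index $s$ uniquely maximizes $\sigma t_s-w_s$. The mean at $\lambda=N\sigma$ therefore tends to $t_s$. By monotonicity, $\lambda_N(t)/N\to\sigma_s$ for every $t\in(t_s,t_{s+1})$. Thus $d\lambda_N/N$ converges weakly to $\nu$ on $I$.

For allocations, the integrands in (2.1) are uniformly bounded and 1-Lipschitz, so their integrals converge uniformly. Moving the means by $o(1)$ to make them distinct preserves this convergence. □

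**Lemma A.2** *Every Gaussian example, with ties allowed on each side, is approximated by instances from any prescribed family. The ratios of the rescaled evidence values to those of the example tend to one uniformly over all positive weights.*

**Proof** By (2.2), a small perturbation that removes the ties changes each evidence value by a factor close to one, independently of $\psi$. Now map the means by $t\mapsto\theta_0+\varepsilon t$, where $\theta_0$ is an interior mean of the prescribed family. On the image, $V/V(\theta_0)\to1$ uniformly as $\varepsilon\to0$. By (2.1), every evidence value is then $(1+o(1))\,\varepsilon^2/(2V(\theta_0))$ times its Gaussian value, uniformly in $\psi$. □
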